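# Metric Distortion with Elicited Pairwise Comparisons in a Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that selects one outcome from a huge pool can ask each participant only a few pairwise comparisons. Ebadian, Halpern, and Micha showed that with $m$ alternatives and $t$ comparisons per voter, the optimal deterministic metric distortion is $\Theta(m/t)$. They proposed low-dimensional feature spaces as a way to escape the dependence on $m$. We determine what this assumption achieves. If the alternatives are arbitrary known points in $\mathbb R^d$, the optimal deterministic distortion is $\Theta(d/t+d^{1/3})$ for all $1\le t\le d$, however many alternatives there are. In particular, one comparison per voter gives distortion $O(d)$ once there are $\Omega(d\log m)$ voters. For alternatives with aspect ratio $\Delta$, we also obtain constant distortion from $O(d\log(2\Delta))$ comparisons per voter. Our algorithm needs only a single pass over the voters.

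## 1 Introduction

Many collective decisions involve far more alternatives than any participant can inspect. An annotator who helps fine-tune a language model compares a few outputs out of an enormous pool. A user of a deliberation platform sees a small sample of the possible statements. The designer must choose these few questions so that the answers identify a good outcome for the whole population.

Ebadian *et al.* [2024] formalized this task using *metric distortion* [Anshelevich *et al.*, 2018]. Voters and candidates lie in an unknown metric space, and the aim is to approximately minimize the voters' total distance to the winner. With $m$ candidates and $t<m$ comparisons per voter, they proved that the best approximation ratio is $\Theta(m/t)$. As they point out, this guarantee is of little use when $m$ is enormous, and they suggest studying alternatives that come from a low-dimensional feature space.

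Low dimension alone does not help, because their lower-bound instances lie on a line. The algorithm must also see the features, as it does when alternatives are represented by embeddings. Even then, it is not clear that the features can be used. The algorithm may only compare actual candidates, and these can be placed adversarially. When $t$ is much smaller than $d$, it learns little about any one voter, and different voters may be unrelated. We therefore ask:

*If the candidates are known points in $\mathbb R^d$, can a few comparisons per voter guarantee distortion independent of the number of candidates? If so, what is the optimal dependence on $d$ and $t$?*

### 1.1 Our approach and results

We answer both questions, up to constant factors, for all $1\le t\le d$. The optimal distortion, in the worst case over candidate sets, is
$$\Theta\big(d/t+d^{1/3}\big).$$
For $t\le d^{2/3}$, the dimension takes the place of $m$. From $t=d^{2/3}$ to $t=d$, further queries improve the worst case by only a constant factor. The upper bound requires the number of voters to be at least of order $\log m$ times the distortion bound.

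The obstacle at $d^{1/3}$ comes from candidate sets with very many distance scales. If the ratio between the largest and smallest distances among candidates is $\Delta$, the same algorithm achieves distortion $O(1+d\log(2\Delta)/t)$. Table 1 collects the results.

| Setting | Distortion |
|---|---|
| Unknown metric, $t<m$ [Ebadian *et al.*, 2024] | $\Theta(m/t)$ |
| Known points in $\mathbb R^d$, $t\le d$ | $\Theta(d/t+d^{1/3})$ |
| Known points in $\mathbb R^d$, aspect ratio at most $\Delta$ | $O(1+d\log(2\Delta)/t)$, $\ \Omega(1+d/t)$ |
| Known points on a line, inter-agent nonadaptive | $\Omega(m/2^t)$ |

*Table 1: Bounds for deterministic algorithms. The upper bounds use one pass, and the lower bounds allow any number of passes.*

The algorithm keeps multiplicative weights on *pairs* of candidates. For every pair, it collects evidence that the electorate cannot be close to both members (Section 3). The main technical step is geometric. For any weighting of the pairs, some comparison produces an $\Omega(1/d)$ amount of new evidence, whichever way it is answered (Section 4). Finally, we show that removing the dependence on $m$ requires queries that depend on other voters' answers (Section 5).

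### 1.2 Related Work

The closest work is that of Ebadian *et al.* [2024], from which we take the query model and the idea of hiding a rarely queried candidate in lower bounds. Kempe [2020] and Anagnostides *et al.* [2022] study other forms of limited information in an unknown metric. Anshelevich and Zhu [2021] study distortion with known candidate positions, given at least each voter's favorite candidate. Conitzer [2009] elicits preferences on a line with known positions using logarithmically many comparisons per voter.

Two recent papers consider elicitation in feature spaces. Ge *et al.* [2026] estimate welfare under linear utilities with one comparison per voter. They assume that voters are sampled independently and that every direction is available as a query. Springham *et al.* [2026] find proportional committees in a spatial model, with an expected number of queries per voter that is independent of $m$. Our guarantees concern metric distortion, hold for every electorate, and use only comparisons between the given candidates.

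There is also a literature on learning from a *single* person by comparisons. Its bounds typically rely on an average-case analysis [Jamieson and Nowak, 2011], a doubling constant [Karbasi *et al.*, 2012], or bounded margin or precision [Kane *et al.*, 2017]. Our lower bound resembles that of Kane *et al.* in arranging points so that comparisons are uninformative.

We use several known ideas. Measuring progress on pairs follows the splitting index of Dasgupta [2005], and the weight update is that of Littlestone and Warmuth [1994]. The comparison of rank and trace is standard; see Alon [2009]. The exponent $1/3$ comes from spherical codes. Balla [2023] proved that $\mathbb R^d$ contains only $(2+o(1))d$ unit vectors whose pairwise inner products are at most $o(d^{-2/3})$. Appendix A develops a weighted and robust form of his argument. Our lower bound uses the codes of Cameron *et al.* [1978], which lie at this threshold.

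## 2 Model

We write $|x|$ for the Euclidean norm and $D(x,K)$ for the distance from a point $x$ to a set $K$. All constants hidden in asymptotic notation are absolute.

**Euclidean Voting.** The candidates form a finite set $C\subset\mathbb R^d$ of $m\ge2$ points, which the algorithm knows. Its *aspect ratio* $\Delta$ is the largest distance between two candidates divided by the smallest. Each voter $i\in\{1,\dots,n\}$ has an unknown position $v_i\in\mathbb R^d$ and ranks $C$ by distance from $v_i$, with ties broken arbitrarily. The social cost of $c\in C$ is $\operatorname{cost}(c)=\sum_i|v_i-c|$.

**Queries.** A query asks a voter which of two candidates she ranks higher. If voter $i$ prefers $a$ to $b$, then $v_i$ lies in the halfspace
$$H_{ab}=\{v:|v-a|\le|v-b|\}.$$
A *$t$-query algorithm* asks each voter at most $t$ queries and returns a candidate. As in Ebadian *et al.* [2024], algorithms are deterministic.

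**Distortion.** For given $C$ and $n$, the distortion of an algorithm is the supremum, over voter positions and rankings, of the cost of its output divided by $\min_c\operatorname{cost}(c)$. We read $0/0$ as $1$.

### 2.1 Algorithm Restrictions

An algorithm is *single-pass* if it queries voters $1,\dots,n$ in order and never returns to an earlier voter. It is *inter-agent nonadaptive* if each voter's queries are chosen without using the answers of other voters.

## 3 $t$-Query Algorithms

We first prove the lower bound and then give a single-pass algorithm that matches it.

### 3.1 Lower Bound

**Theorem 1.** *For all $1\le t\le d$, there is a set $C\subset\mathbb R^d$ on which every $t$-query algorithm has distortion $\Omega(d/t+d^{1/3})$, for every $n$. The bound $\Omega(d/t)$ holds for a set of aspect ratio $1$.*

*Proof.* We use two constructions. Each has candidates $c_1,\dots,c_m$ and auxiliary points $x_1,\dots,x_m$ such that

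- $|c_j|$ is nondecreasing in $j$, and
- for each $l$, the distance $|x_l-c_j|$ is nondecreasing over $j\ne l$.

Run the algorithm with all voters at the origin, ranking the candidates by index, and let $a$ be its output. There is a candidate $c_l\ne a$ such that the set $S$ of voters asked about $c_l$ satisfies $|S|\le 2tn/(m-1)$. Move every voter outside $S$ to $x_l$, keeping her order on $C\setminus\{c_l\}$. No answer changes, so the output is still $a$.

**The term $d/t$.** We may assume $d\ge2$. Let $c_j=x_j$ be the $j$th standard basis vector. Then $\operatorname{cost}(c_l)=|S|$ and $\operatorname{cost}(a)\ge n$, so the distortion is at least $(d-1)/(2t)$.

**The term $d^{1/3}$.** For every prime power $q$, there are $m=(q+1)(q^3+1)$ unit vectors $u_1,\dots,u_m$ in dimension $q^3-q^2+q$ with pairwise inner products in $\{-1/q,\,1/q^2\}$ [Cameron *et al.*, 1978; see Cohn and Kumar, 2007, Table 1].

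We may assume $d\ge32^3$. Choose a power of two $q\ge32$ with $q^3\le d<8q^3$, regard the $u_j$ as vectors in $\mathbb R^{d-1}$, and set
$$c_j=q^{2j}(u_j,-2/q),\qquad x_j=q^{2j}(u_j,2/q).$$
For $j\ne l$,
$$|x_l-c_j|^2=|x_l|^2+|c_j|^2+2q^{2l+2j}b_{lj},\qquad b_{lj}=\frac4{q^2}-\langle u_l,u_j\rangle\in\Big[\frac3{q^2},\,2\Big].$$
Both $|c_j|$ and $q^{2j}b_{lj}$ increase with $j$, so the two required properties hold.

Since $t\le d$, we have $|S|\le16n/q\le n/2$. The display gives $|x_l-a|\ge q^{2l}$, and hence $\operatorname{cost}(a)\ge nq^{2l}/2$. On the other hand,
$$\operatorname{cost}(c_l)\le (4n/q+2|S|)\,q^{2l}\le 36nq^{2l}/q.$$
The distortion is at least $q/72=\Omega(d^{1/3})$. Taking the better of the two constructions proves the theorem. ∎

### 3.2 A Matching Upper Bound

Let $\beta>0$ be a sufficiently small absolute constant, and let $\Lambda=2+\log_2\Delta$. We use either of two parameter settings:
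$$\text{(I)}\quad \varepsilon=\beta d^{-1/3},\ \ \eta=\frac\beta d;\qquad\qquad \text{(II)}\quad\varepsilon=\frac1{128},\ \ \eta=\frac{\beta}{d\Lambda}.$$
In both settings, put $\gamma=\min\{\varepsilon/2,\ t\eta/24\}$.

**Theorem 2.** *For every finite $C\subset\mathbb R^d$, every $t\ge1$, and every $n\ge(8\ln m)/\gamma$, Algorithm 1 is a single-pass $t$-query algorithm with distortion at most $1+8/\gamma$. This is $O(d/t+d^{1/3})$ in setting (I) and $O(1+d\log(2\Delta)/t)$ in setting (II).*

Some dependence of $n$ on $\log m$ is unavoidable. If $2^{tn}<m$, then some candidate is never returned, and placing all voters there gives infinite distortion.

**Algorithm Description.** A voter's answers confine her to a closed convex set $K$. For a pair $P=\{x,y\}$ of distinct candidates, define the *evidence*
$$\ell_K(P)=\min\Big\{1,\ \frac{\sqrt{D(x,K)^2+D(y,K)^2}}{|x-y|}\Big\},$$
with $\ell_\emptyset(P)=1$. Large evidence certifies that the voter is far from at least one member of $P$. Evidence can only grow as $K$ shrinks. Given a distribution $\nu$ on pairs, the algorithm greedily increases the potential
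$$\Phi_\nu(K)=\mathbb E_{P\sim\nu}\sqrt{\varepsilon^2+\ell_K(P)^2}.$$

> **Algorithm 1** Single-Pass Pair Weighting
>
> 1. Set $W(P)\leftarrow1$ for every pair $P$.
> 2. For each voter $i=1,\dots,n$:
>    - Let $\nu$ be the distribution proportional to $W$, and set $K\leftarrow\mathbb R^d$.
>    - Repeat $t$ times: ask a query $\{a,b\}$ maximizing $\min\{\Phi_\nu(K\cap H_{ab}),\Phi_\nu(K\cap H_{ba})\}$, and intersect $K$ with the halfspace given by the answer.
>    - Set $K_i\leftarrow K$, and multiply each $W(P)$ by $2^{-\ell_{K_i}(P)}$.
> 3. Return a candidate $c$ minimizing $\sum_iD(c,K_i)$.

**Distortion Analysis.** For $e\ge0$, let $h(e)=e^2/(\varepsilon+e)$. The following lemma says that an informative query always exists. Its proof occupies Section 4.

**Lemma 1.** *Take either parameter setting. Let $\nu$ be a distribution on pairs, and let $(w_x)_{x\in C}$ be points such that $|w_x-x|,|w_y-y|\le\varepsilon|x-y|$ for every pair $\{x,y\}$ in its support. Put*
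$$e_{ab}(\{x,y\})=\min\Big\{1,\ \frac{\max\{D(w_x,H_{ab}),D(w_y,H_{ab})\}}{|x-y|}\Big\}.$$
*Then there are distinct $a,b\in C$ with $\mathbb E_\nu h(e_{ab})>\eta$ and $\mathbb E_\nu h(e_{ba})>\eta$.*

Allowing perturbed points $w_x$ lets us apply the lemma repeatedly to the same voter.

**Lemma 2.** *For every voter $i$, the distribution $\nu$ used for her satisfies $\mathbb E_\nu\ell_{K_i}\ge\gamma$.*

*Proof.* We may assume $\mathbb E_\nu\ell_{K_i}<\varepsilon/2$. Then before each of her queries, the pairs with $\ell_K(P)\le\varepsilon$ have mass at least $1/2$. Apply Lemma 1 to $\nu$ conditioned on these pairs, with $w_x$ the point of $K$ nearest to $x$. Let $\{a,b\}$ be the resulting query.

By convexity, $|x-z|^2\ge|x-w_x|^2+|w_x-z|^2$ for every $z\in K$. Thus, for a pair with $\ell_K(P)\le\varepsilon$ and with $e=e_{ab}(P)$,
$$\ell_{K\cap H_{ab}}(P)^2\ge\min\{1,\ell_K(P)^2+e^2\}\ge\ell_K(P)^2+e^2/4.$$
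Write $s=\varepsilon^2+\ell_K(P)^2\le2\varepsilon^2$. This pair's term in the potential increases by at least
$$\sqrt{s+e^2/4}-\sqrt s\ \ge\ \frac{e^2/4}{2\sqrt s+e/2}\ \ge\ \frac{h(e)}{12}.$$
No term decreases, so the potential increases by at least $\eta/24$. The same holds for $H_{ba}$, and hence for either answer to the query that the algorithm selects.

Initially $\Phi_\nu=\varepsilon$. Therefore $\varepsilon+t\eta/24\le\Phi_\nu(K_i)\le\varepsilon+\mathbb E_\nu\ell_{K_i}$. ∎

*Proof of Theorem 2.* We have $2^{-z}\le1-z/2$ for $z\in[0,1]$. By Lemma 2, each voter multiplies the total weight by at most $1-\gamma/2$. The final total weight is thus at most $m^2\exp(-\gamma n/2)\le\exp(-\gamma n/4)$. It follows that $\sum_i\ell_{K_i}(P)\ge\gamma n/4$ for every pair $P$.

Let $a$ be the output and let $o$ be any other candidate. Using the choice of $a$ and the fact that $v_i\in K_i$,
$$\frac{\gamma n}{4}|a-o|\le\sum_i\big(D(a,K_i)+D(o,K_i)\big)\le2\sum_iD(o,K_i)\le2\operatorname{cost}(o).$$
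Hence $\operatorname{cost}(a)\le\operatorname{cost}(o)+n|a-o|\le(1+8/\gamma)\operatorname{cost}(o)$. ∎

## 4 Finding an Informative Query

Suppose that Lemma 1 fails. Then we can orient each pair of candidates so that
$$a\to b\quad\text{implies}\quad\mathbb E_\nu h(e_{ab})\le\eta.$$
Informally, the points $w_x$ nearly all agree with this tournament. We show that such agreement requires more than $d$ dimensions.

We may assume $\varepsilon\le1/128$ and $\eta\le1/64$. The function $h$ is increasing and satisfies $h(4e)\le16h(e)$. Also,
$$h(e)\ge \frac e2\ \ (e\ge\varepsilon),\qquad h(e)\ge \frac{e^2}{2\varepsilon}\ \ (e\le\varepsilon),\qquad h(e)\ge \frac{e^2}2\ \ (e\le1).\tag{1}$$
The dimension enters through the following inequality for real square matrices, where $\|\cdot\|_F$ is the Frobenius norm:
$$(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2.\tag{2}$$

### 4.1 Two Preparatory Lemmas

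We first replace the distribution on pairs with a distribution on single candidates.

**Lemma 3.** *After translating a suitable candidate to the origin, there is a distribution $\mu$ with support $\Omega\subseteq C\setminus\{0\}$ and the following properties, where $\bar e_{ab}(y)=\min\{1,D(w_y,H_{ab})/|y|\}$.*

*(a) Every $y\in\Omega$ satisfies $0\to y$ and $|w_y-y|\le4\varepsilon|y|$.*

*(b) If $a\to b$, then $\mathbb E_\mu h(\bar e_{ab})\le64\eta$.*

*(c) For every $b\in\Omega$, the closed ball of radius $|b|/4$ around $b$ has mass at most $1280\eta$.*

*Proof.* Draw $P=\{x,y\}$ and $P'=\{x',y'\}$ independently from $\nu$, named so that $x\to y$ and $x'\to y'$. Put $r=|x-y|$ and $r'=|x'-y'|$.

Suppose $r'\le r$ and $|y-y'|<r/4$. Then $|w_{y'}-y|\le3r/8$, while $D(y,H_{xy})=r/2$. Hence $e_{xy}(P')\ge1/8$ and $h(e_{xy}(P'))\ge1/16$. For each fixed $P$, this has probability at most $16\eta$.

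By symmetry, $|y-y'|\ge\max\{r,r'\}/4$ with probability at least $1-32\eta\ge1/2$. On this event $y\neq y'$, and the two orientations of $\{y,y'\}$ are equally likely. We can therefore fix a value $z$ of $y'$ such that the event "$z\to y$ and $|y-z|\ge r/4$" has probability at least $1/4$ over $P$.

Move $z$ to the origin, and let $\mu$ be the law of $y$ conditioned on this event. On the event, $r\le4|y|$. This gives (a). It also gives $\bar e_{ab}(y)\le4e_{ab}(P)$, which implies (b).

For (c), suppose $|y-b|\le|b|/4$. Then $|y|\le5|b|/4$ and $|w_y-b|\le3|b|/8$, while $D(b,H_{0b})=|b|/2$. Hence $\bar e_{0b}(y)\ge1/10$ and $h(\bar e_{0b}(y))\ge1/20$. Now apply (b). ∎

The *scale* $r_y$ of $y\in\Omega$ is the integer power of two with $r_y\le|y|<2r_y$. For $a\in\Omega$, define $f_a:\Omega\to\mathbb R$ by
$$f_a(y)=\frac{|w_y-a|^2-|w_y|^2}{r_ar_y}\quad\text{if }r_y\ge r_a,\qquad f_a(y)=0\quad\text{otherwise}.$$
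Put $f_0=0$. Given a subset $\Omega'\subseteq\Omega$, we write $\|f\|^2=\sum_{y\in\Omega'}\mu(y)f(y)^2$. We write $f^+$ and $f^-$ for the positive and negative parts of $f$.

Within one scale, the tournament almost orders these functions pointwise. To see this, let $a\to b$, where each of $a,b$ has scale $r$ or is the origin. For $r_y\ge r$, we have $D(w_y,H_{ab})\le|w_y-a|\le4|y|$, and so $D(w_y,H_{ab})\le8r_y\bar e_{ab}(y)$. Since $|a-b|\le 4r$,
$$(f_a-f_b)^+(y)=\frac{2|a-b|\,D(w_y,H_{ab})}{r\,r_y}\le64\,\bar e_{ab}(y).$$
By (1) and Lemma 3(b), for any choice of $\Omega'$,
$$\|(f_a-f_b)^+\|\le\delta:=725\sqrt\eta.\tag{3}$$
The next lemma turns this approximate order into a clustering.

**Lemma 4.** *Fix $\Omega'\subseteq\Omega$ and $\rho\ge14\delta$. Let $T\subseteq\Omega$ consist of candidates of one scale, each with $\|f_a\|\le R$. There is a set $Z\subseteq T$ with $|Z|\le32R^2/\rho^2$ such that every $a\in T$ has a center $z(a)\in Z\cup\{0\}$ with $\|f_a-f_{z(a)}\|\le\rho$.*

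*Proof.* Choose $Z\subseteq T$ maximal such that the functions indexed by $Z\cup\{0\}$ are pairwise more than $\rho$ apart. It remains to bound $|Z|$.

A directed triangle in $Z\cup\{0\}$ would give three differences with $g_1+g_2+g_3=0$ and $\|g_j^+\|\le\delta$. Then $g_1^-\le g_2^++g_3^+$, so $\|g_1\|\le3\delta<\rho$, which is impossible. The tournament on $Z\cup\{0\}$ is therefore transitive. List its functions as $F_0,\dots,F_{|Z|}$ so that $\|(F_j-F_i)^-\|\le\delta$ for $i<j$.

For $i<j<l$, the increments $g=F_j-F_i$ and $g'=F_l-F_j$ have inner product at least $-\delta(\|g\|+\|g'\|)$. Hence
$$\|g+g'\|^2\ge\|g\|(\|g\|-2\delta)+\|g'\|(\|g'\|-2\delta).$$
If both increments have norm at least $7\delta+s$ with $s\ge0$, their sum has norm at least $\sqrt2(5\delta+s)\ge7\delta+\sqrt2s$. Consecutive functions are at least $7\delta+\rho/2$ apart, so induction on $j$ gives
$$\|F_{i+2^j}-F_i\|\ge7\delta+2^{j/2}\rho/2.$$
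The left side is at most $2R$. If $Z$ is nonempty, taking $i=0$ and $|Z|/2<2^j\le|Z|$ proves the bound. ∎

### 4.2 Warm-up Case: Bounded Aspect Ratio

*Proof of Lemma 1 in setting (II).* There are at most $\Lambda$ scales. Let $\Omega'$ consist of the candidates of a scale $r$ whose mass $\pi$ is at least $1/\Lambda$. For $a,y\in\Omega'$, we have $|f_a(y)|=O(1)$, so $\|f_a\|^2=O(\pi)$.

Apply Lemma 4 with $T=\Omega'$ and $\rho^2=\kappa\eta$, where $\kappa$ is a large absolute constant. This gives $|Z|=O(\pi/(\kappa\eta))$. Delete every candidate within distance $|z|/4$ of some $z\in Z$. By Lemma 3(c), this removes mass $O(\pi/\kappa)\le\pi/2$. Every remaining candidate $a$ satisfies $|a-z(a)|\ge r/4$ and $|w_a-a|\le r/16$.

On the remaining candidates, define
$$M(y,a)=\sqrt{\mu(y)\mu(a)}\,\big(f_{z(a)}(y)-f_a(y)\big)=\sqrt{\mu(y)\mu(a)}\ \frac{|w_y-z(a)|^2-|w_y-a|^2}{r^2}.$$
The numerator is affine in $w_y$, so $\operatorname{rank}(M)\le d+1$. Each diagonal entry is at least $\mu(a)/32$, so $\operatorname{tr}M\ge\pi/64$. By the choice of centers, $\|M\|_F^2\le\pi\rho^2$. Now (2) gives
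$$1/\Lambda\le\pi\le64^2(d+1)\kappa\eta.$$
This is false for $\eta=\beta/(d\Lambda)$ with $\beta$ small enough. ∎

### 4.3 General Case: Arbitrary Candidates

Restricting to one scale cost a factor of $\Lambda$, so we now use many scales together. The relation $0\to a$ forces candidates of very different scales to point in nearly orthogonal or obtuse directions. This limits the total size of the functions $f_a$ across scales. The precise statement follows, and its proof is in Appendix A.

**Lemma 5.** *There is an absolute constant $A\ge1$ with the following property. If $k\ge1$, $\eta\le1/k$, and $\varepsilon\le k^{-1/3}$, then there is $\Omega'\subseteq\Omega$ with $\mu(\Omega')\ge1/4$ such that*
$$\sum_r\min\{k\pi_r,1\}\,R_r^2\le A.$$
*Here $r$ ranges over the scales present in $\Omega'$, $\pi_r$ is the mass of the candidates of scale $r$ in $\Omega'$, and $R_r^2$ is the $\mu$-weighted average of $\|f_a\|^2$ over these candidates.*

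*Proof of Lemma 1 in setting (I).* Let $k=\kappa d$ for a large absolute constant $\kappa$, and put $\rho^2=1024A/k$. Choose $\beta$ small enough in terms of $\kappa$ that Lemma 5 applies, $\rho\ge14\delta$, and $1280\eta\le1/(2k)$. Hidden constants below depend on neither $\kappa$ nor $\beta$.

**Clustering.** In each scale $r$ of $\Omega'$, keep the candidates with $\|f_a\|^2\le2R_r^2$. They have total mass at least $1/8$. Lemma 4 assigns centers to them, with at most $64R_r^2/\rho^2$ nonzero centers in scale $r$.

A *cluster* consists of the kept candidates with a given scale and center. Call it *small* if its mass is less than $1/k$. Delete all small clusters whose center is nonzero. The deleted mass is at most
$$\sum_r\frac{64R_r^2}{\rho^2}\min\{\pi_r,1/k\}\le\frac{64A}{k\rho^2}=\frac1{16}.$$
So mass at least $1/16$ survives.

**Differences within clusters.** Draw $y$ from $\mu$ conditioned on surviving. If its cluster is not small, draw $\bar y$ afresh from $\mu$ conditioned on that cluster, and set
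$$p=(y-\bar y)/r_y,\qquad \tilde p=(w_y-w_{\bar y})/r_y.$$
If its cluster is small, its center is the origin. In that case set $\bar y=0$, $p=y/r_y$, and $\tilde p=w_y/r_y$. In both cases,
$$\|f_y-f_{\bar y}\|\le2\rho\qquad\text{and}\qquad|p-\tilde p|\le16\varepsilon.$$

By Lemma 3(c), the ball of radius $|y|/4$ around $y$ contains at most half the mass of a cluster that is not small. Hence $|p|\ge1/4$ with probability at least $1/2$. The $d\times d$ matrix $\Sigma=\mathbb E[pp^{\mathsf T}]$ therefore satisfies
$$\operatorname{tr}\Sigma\ge1/32.\tag{4}$$

**The differences are nearly orthogonal.** Let $(y',\bar y',p')$ be an independent copy of $(y,\bar y,p)$, and let $g=f_{\bar y'}-f_{y'}$. For every $x\in\Omega$ with $r_x\ge r_{y'}$,
$$g(x)=\frac{2\langle w_x,p'\rangle}{r_x}+\zeta\,\frac{r_{y'}}{r_x},\qquad \zeta=\frac{|\bar y'|^2-|y'|^2}{r_{y'}^2}\in[-4,4].$$
So on the event $\mathcal E=\{r_y\ge r_{y'}\}$,
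$$2\langle\tilde p,p'\rangle=\begin{cases}g(y)-g(\bar y)&\text{if }\bar y\ne0,\\[2pt] g(y)-\zeta\, r_{y'}/r_y&\text{if }\bar y=0.\end{cases}$$

Condition on the primed variables. Each of $y$ and $\bar y$ equals a given $x\in\Omega'$ with probability at most $16\mu(x)$. The terms involving $g$ thus have second moments $O(\|g\|^2)=O(1/k)$. Each scale has at most one surviving small cluster, so $\Pr[\bar y=0,\ r_y=r]\le16/k$ for every $r$. Summing a geometric series over $r\ge r_{y'}$, the term involving $\zeta$ also contributes $O(1/k)$. Hence
$$\mathbb E\big[\langle\tilde p,p'\rangle^2\mathbf 1_{\mathcal E}\big]=O(1/k).$$
By symmetry between the two copies and their independence,
$$\begin{aligned}\|\Sigma\|_F^2=\mathbb E\langle p,p'\rangle^2&\le2\,\mathbb E\big[\langle p,p'\rangle^2\mathbf 1_{\mathcal E}\big]\\&\le4\,\mathbb E\big[\langle\tilde p,p'\rangle^2\mathbf 1_{\mathcal E}\big]+4\,\mathbb E\langle p-\tilde p,p'\rangle^2=O\big(1/k+\varepsilon^2\|\Sigma\|_F\big).\end{aligned}$$
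It follows that $\|\Sigma\|_F^2=O(1/k+\varepsilon^4)=O(1/k)$. Together with (2) and (4), this gives $1/32^2\le O(d/k)=O(1/\kappa)$, a contradiction for large $\kappa$. ∎

## 5 Algorithms with Adaptivity Constraints

Algorithm 1 uses earlier voters' answers to choose its queries. This is necessary, even on a line.

**Theorem 3.** *For $C=\{1,\dots,m\}\subset\mathbb R$, every inter-agent nonadaptive $t$-query algorithm has distortion at least $(m-1)/2^{t+1}$.*

*Proof.* Each voter's decision tree contains fewer than $2^t$ queries. The midpoint of a queried pair lies in at most two of the intervals $[j,j+1]$. So for some $j$, the set $S$ of voters whose trees contain a midpoint in $[j,j+1]$ has size at most $2^{t+1}n/(m-1)$.

Place the voters of $S$ at $j+1/2$ with a fixed ranking. Place the others either all at $j$ or all at $j+1$. Both instances produce the same answers, so in one of them the output differs from the location assigned to the other voters. In that instance the output costs at least $n/2$, while the optimum costs at most $|S|/2$. ∎

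## 6 Discussion

With known Euclidean features, the dimension replaces the number of candidates in the optimal distortion. The number of candidates affects only the required size of the electorate, and only logarithmically.

This also gives guarantees for infinite pools. Suppose the pool has diameter $1$, and let $C$ be a maximal $\theta$-separated subset, with $0<\theta<1/2$. Then $\ln m\le d\ln(3/\theta)$ and $\Delta\le1/\theta$. By Theorem 2, $O(d\log(1/\theta))$ comparisons per voter give average cost $O(\mathrm{OPT}+\theta)$, where $\mathrm{OPT}$ is the best average cost in the whole pool. It suffices to have $\Omega(d\log(1/\theta))$ voters.

Several questions remain. Our bounds do not determine the exact dependence on $\Delta$, or the full tradeoff for $t>d$. For $t>1$, the algorithm adapts to a voter's own answers, and we do not know whether a single batch of queries can do as well. Finally, the algorithm maintains a weight for every pair of candidates. Its guarantee concerns human effort, and making it computationally efficient for implicitly described pools is a separate problem.

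## Appendix

## A Proof of Lemma 5

Put $L=k^{1/3}$, so that $\varepsilon\le1/L$ and $\eta\le1/L^3$. For $y\in\Omega$, let $u_y=y/|y|$ and $\xi_y=(w_y-y)/|y|$. Then $|\xi_y|\le4\varepsilon$.

**Step 1: One-sided bounds on inner products.** For $y,a\in\Omega$, let $e(y,a)=\bar e_{0a}(y)$ if $|y|\ge|a|$, and let $e(y,a)=0$ otherwise. We have
$$D(w_y,H_{0a})=\big(\langle w_y,u_a\rangle-|a|/2\big)^+\le2|y|.$$
So whenever $|y|\ge|a|$, this distance is at most $2|y|\,e(y,a)$, and
$$\langle u_y,u_a\rangle\le|a|/|y|+2e(y,a)+|\langle\xi_y,u_a\rangle|.\tag{5}$$

Split $e=e_1+e_2$, where $e_1=e\,\mathbf 1[e>\varepsilon]$. By (1) and Lemma 3(a, b), every $a\in\Omega$ satisfies
$$\sum_y\mu(y)e_1(y,a)\le128\eta,\qquad\sum_y\mu(y)e_2(y,a)^2\le128\varepsilon\eta.\tag{6}$$
Let $\Omega_1$ be the set of $y$ with $\sum_a\mu(a)e_1(y,a)\le256\eta$. By Markov's inequality, $\mu(\Omega_1)\ge1/2$. From now on, all indices range over $\Omega_1$.

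Let $\pi_r$ be the mass of scale $r$ in $\Omega_1$, and define weights
$$\lambda(y)=\mu(y)\min\{L^2,1/\pi_{r_y}\},\qquad\tau(y)=\mu(y)\min\{L^3,1/\pi_{r_y}\}.$$
Both give total weight at most $1$ to each scale. Let $Q$ be the diagonal matrix with entries $\tau(y)/\lambda(y)\in[1,L]$.

Define symmetric matrices $G,B,E$ whose $(y,a)$ entries are $\sqrt{\lambda(y)\lambda(a)}$ times the following quantities:
$$\begin{aligned}G:&\quad\langle u_y,u_a\rangle,\\ B:&\quad b(y,a):=\min\{|a|/|y|,\ |y|/|a|\}+2e_1(y,a)+2e_1(a,y),\\ E:&\quad2e_2(y,a)+2e_2(a,y)+|\langle\xi_y,u_a\rangle|+|\langle\xi_a,u_y\rangle|.\end{aligned}$$
By (5), the matrix $N=B+E-G$ has nonnegative entries. The Gram matrix $G$ is positive semidefinite, and $\operatorname{tr}G\le L^2$. Writing $\|\cdot\|_{\rm op}$ for the operator norm, every vector $v$ satisfies
$$\sum_a\lambda(a)\langle v,u_a\rangle^2\le\|G\|_{\rm op}|v|^2.\tag{7}$$

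**Step 2: Operator norms.** For every $y$, we have $\sum_a\tau(a)b(y,a)=O(1)$. Indeed, the first term of $b$ gives a geometric series over scales. The other two terms contribute $O(L^3\eta)$, by (6) and the definition of $\Omega_1$.

The symmetric matrix $Q^{1/2}BQ^{1/2}$ is similar to the nonnegative matrix $(b(y,a)\tau(a))$, whose row sums we just bounded. Since $\|Q^{-1/2}\|_{\rm op}\le1$, it follows that
$$\|Q^{1/2}BQ^{1/2}\|_{\rm op},\quad\|BQ^{1/2}\|_{\rm op},\quad\|B\|_{\rm op}=O(1).\tag{8}$$
Since $b\le5$, the same row sums give $\|Q^{1/2}B\|_F^2=O\big(\sum_y\lambda(y)\big)=O(L^2)$.

By (6) and (7),
$$\|E\|_F^2=O\big(L^4\varepsilon\eta+L^2\varepsilon^2\|G\|_{\rm op}\big)=O(1+\|G\|_{\rm op}).$$
By the Perron–Frobenius theorem, $\|N\|_{\rm op}$ is the largest eigenvalue of $N$. As $G$ is positive semidefinite, this eigenvalue is at most $\|B+E\|_{\rm op}$. Therefore
$$\|G\|_{\rm op}\le2\|B+E\|_{\rm op}=O\big(1+\|G\|_{\rm op}^{1/2}\big).$$
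We conclude that
$$\|G\|_{\rm op},\ \|N\|_{\rm op},\ \|E\|_F=O(1),\qquad\|Q^{1/2}(B+E)\|_F=O(L).\tag{9}$$

**Step 3: A third-order trace.** Let $X=\|G^{1/2}QN\|_F$ and $Y=\|Q^{1/2}N\|_F$. By Cauchy–Schwarz, (9), and $\|G^{1/2}\|_F\le L$,
$$Y^2=\operatorname{tr}\big((B+E)QN\big)-\operatorname{tr}(GQN)=O\big(L(X+Y)\big).\tag{10}$$
Expanding the first factor of $NQN$ and using (8) and (9),
$$\|NQN\|_F\le\|BQ^{1/2}\|_{\rm op}\,Y+L\|E\|_F\|N\|_{\rm op}+\|G\|_{\rm op}^{1/2}X=O(X+Y+L).$$
For any matrix $M$, the matrices $MM^{\mathsf T}$ and $M^{\mathsf T}M$ have the same Frobenius norm. Hence
$$\|QN^2Q\|_F\le L\,\|Q^{1/2}N^2Q^{1/2}\|_F=L\,\|NQN\|_F=O\big(L(X+Y+L)\big).$$
Both $N$ and $Q$ have nonnegative entries, so $\operatorname{tr}(NQNQN)\ge0$. Substituting $G=B+E-N$ therefore gives
$$\begin{aligned}X^2=\operatorname{tr}(NQGQN)&\le\operatorname{tr}(NQBQN)+\operatorname{tr}(NQEQN)\\&\le\|Q^{1/2}BQ^{1/2}\|_{\rm op}\,Y^2+\|E\|_F\|QN^2Q\|_F\\&=O\big(Y^2+L(X+Y+L)\big).\end{aligned}$$
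With (10), this yields $X^2+Y^2=O(L(X+Y+L))$, so $Y=O(L)$. By (9),
$$\sum_{y,a}\lambda(y)\tau(a)\langle u_y,u_a\rangle^2=\|Q^{1/2}G\|_F^2\le\big(Y+O(L)\big)^2=O(L^2).\tag{11}$$

**Step 4: Choosing $\Omega'$.** Call a scale *light* if $\pi_r\le L^{-2}$, and *heavy* otherwise. Let $\Omega'$ be the union of the light scales of $\Omega_1$ or the union of its heavy scales, whichever has more mass. Then $\mu(\Omega')\ge1/4$, and the masses $\pi_r$ of its scales agree with those in the statement of the lemma.

In either case,
$$\sum_{y,a\in\Omega'}\mu(y)\tau(a)\langle u_y,u_a\rangle^2=O(1).\tag{12}$$
On light scales, $\lambda=L^2\mu$, so this follows from (11). On heavy scales, $\tau=\lambda$, so it follows from (7) and (9).

Finally, when $r_y\ge r_a$,
$$|f_a(y)|=\frac{\big||a|^2-2\langle w_y,a\rangle\big|}{r_ar_y}\le\frac{4r_a}{r_y}+8|\langle\xi_y,u_a\rangle|+8|\langle u_y,u_a\rangle|.$$
For each $y$, a geometric series and (7) give, respectively,
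$$\sum_{a:\,r_a\le r_y}\tau(a)\Big(\frac{r_a}{r_y}\Big)^2\le\frac43,\qquad\sum_a\tau(a)\langle\xi_y,u_a\rangle^2=O(L\varepsilon^2)=O(1).$$
Combining these bounds with (12), we obtain
$$\sum_r\min\{k\pi_r,1\}R_r^2=\sum_{y,a\in\Omega'}\mu(y)\tau(a)f_a(y)^2=O(1).\qquad∎$$
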